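# A Short Proof that One Intervention per Component Identifies Linear Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Salehkaleybar (2026) showed that steady-state moments, with one intervention in each strongly connected component (SCC) of the drift graph, generically determine an Ornstein–Uhlenbeck process up to scale. That theorem requires a unique root SCC and two spectral/rank assumptions. We give a short, elementary proof that needs neither spectral/rank assumption. The proof adds one slowly varying coordinate at a time. In the limit the new coordinate is uncorrelated with the others, while its variance still responds to the intervention, so the moment equations split into blocks that can be solved by hand. The same argument shows that if the root SCC has at least two nodes, one intervention in total is enough, even when the graph is unknown.

## 1. Introduction

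A stationary Ornstein–Uhlenbeck (OU) process observed at a single time reveals only a mean and a covariance. These do not determine an unrestricted drift matrix, so one asks how many interventions must be added. The main theorem of Salehkaleybar (2026), henceforth [S], gives a graphical answer: one per SCC, provided that only one SCC is a root.

The proof in [S] has two parts. Inside an SCC, it eliminates variables until only a skew-symmetric unknown remains. Two nondegeneracy assumptions justify the elimination and force this unknown to vanish, and it is left open whether they hold generically. Across SCCs, the proof conditions on the upstream variables and repeats the elimination while tracking an unknown scale.

We avoid the elimination altogether. The moment equations are linear in the drift, so it suffices to find one parameter value at which their solution space is a line. We build such a value by induction. Our contributions are the following.

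- We prove the single-SCC theorem ([S, Theorem 3.1]) without nondegeneracy assumptions (Theorem 3.1). Each inductive step is one block computation.
- We deduce the general theorem ([S, Theorem 3.6]), again without these assumptions (Theorem 3.4). One scalar mean equation ties each SCC to the scale of the earlier ones.
- We show that a single intervention in a non-singleton root SCC identifies the entire model (Remark 3.2).

No result of [S] is used in the proofs.

## 2. Problem Formulation

**Ornstein–Uhlenbeck process.** We consider
$$d\mathbf x=(-\Lambda\mathbf x+b)\,dt+D^{1/2}\,d\mathbf W_t$$
on $\mathbb R^n$. Here $D$ is positive diagonal, and $\Lambda$ is positive stable, meaning that its eigenvalues have positive real parts. The stationary mean and covariance are the unique solutions of
$$\Lambda\mu=b,\qquad \Lambda\Sigma+\Sigma\Lambda^\top=D. \tag{1}$$
Explicitly, $\Sigma=\int_0^\infty e^{-t\Lambda}De^{-t\Lambda^\top}dt\succ0$.

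**Intervention.** For a square matrix $X$, let $X^{(i)}$ be $X$ with the off-diagonal entries of row $i$ set to zero. Intervening on $i$ replaces $\Lambda$ by $\Lambda^{(i)}$ in (1), and the resulting moments are $\mu^{(i)}$ and $\Sigma^{(i)}$. Let $\mathcal I$ be the set of intervention targets. A triple $(\Lambda,b,D)$ is *admissible* if $D$ is positive diagonal and $\Lambda$ and all $\Lambda^{(i)}$, $i\in\mathcal I$, are positive stable. In that case $\Lambda_{ii}>0$ for $i\in\mathcal I$, because $\Lambda_{ii}$ is an eigenvalue of $\Lambda^{(i)}$.

**Graph definitions.** Let $G$ be a directed graph without loops on the coordinate set $V$. A drift is *compatible* with $G$ if, for $j\ne k$, $\Lambda_{jk}\neq0$ only when $k\to j$ is an edge. Every node counts as reachable from itself. An SCC is a *root* if no edge enters it from outside. A *topological order* lists the SCCs so that no edge goes from a later SCC to an earlier one.

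**Genericity.** The admissible triples compatible with $G$ form a nonempty open set $\Theta_G$ in the space of free parameters. A property holds *generically* if it holds on $\Theta_G$ outside the zero set of a nonzero polynomial. Such a zero set is Lebesgue null (Mityagin, 2015), so this implies genericity in the sense of [S]. Finitely many generic properties hold together generically, and hence at some point of $\Theta_G$.

## 3. Identifiability Results

Fix the true moments. For each $i\in\mathcal I$, consider the following homogeneous linear conditions on a matrix $X\in\mathbb R^{n\times n}$:
$$X\Sigma+\Sigma X^\top=X^{(i)}\Sigma^{(i)}+\Sigma^{(i)}X^{(i)\top},\quad\text{and this matrix is diagonal}; \tag{C$_i$}$$
$$X\mu=X^{(i)}\mu^{(i)}. \tag{M$_i$}$$
They hold for $\Lambda$, and for the drift $\widehat\Lambda$ of any admissible triple $(\widehat\Lambda,\widehat b,\widehat D)$ with the same moments. If $\widehat\Lambda=c\Lambda$, then (1) gives
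$$(\widehat\Lambda,\widehat b,\widehat D)=c\,(\Lambda,b,D),\qquad c>0, \tag{2}$$
where $c>0$ because $\widehat D$ and $D$ are positive. It therefore suffices to show that the relevant solutions $X$ are multiples of $\Lambda$.

### 3.1 Single SCC

The induction needs a condition that is weaker than strong connectivity:

> $(\ast)$ The node $i$ has a parent $p$, and every node other than $p$ is reachable from $i$.

In a strongly connected graph with $n\ge2$, every node satisfies $(\ast)$.

**Theorem 3.1.** *Let $i\in\mathcal I$, and suppose that $G$ is strongly connected or that $(\ast)$ holds. Generically, every solution of* (C$_i$) *is a multiple of $\Lambda$. Consequently, every admissible triple with the same $\mu$, $\Sigma$ and $\Sigma^{(i)}$ satisfies* (2), *whatever its graph.*

The proof is in Appendix A.2. To see the idea, suppose that $\Sigma$ and $\Sigma^{(i)}$ were both diagonal. Then (C$_i$) would split into a $2\times2$ system for each pair $(X_{jk},X_{kj})$ and one equation for each $X_{jj}$. Distinct ratios $\Sigma^{(i)}_{jj}/\Sigma_{jj}$ would force the off-diagonal entries to vanish, and a ratio different from $1$ would force $X_{jj}=0$. We approach this situation one node at a time, by making each new node much slower than the previous ones.

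**Remark 3.2.** Suppose that $G$ has a unique root SCC and that it contains at least two nodes. Every node $i$ of that SCC satisfies $(\ast)$. One intervention then identifies the whole model, however many SCCs lie downstream.

### 3.2 General Case

The following lemma says that a downstream SCC cannot change while everything upstream stays fixed. Its proof is in Appendix A.3.

**Lemma 3.3.** *Let $T$ be an SCC with at least one incoming edge and no outgoing edge. Let $P=V\setminus T$ and $i\in\mathcal I\cap T$. Generically, $X=0$ is the only solution of* (C$_i$) *and* (M$_i$) *whose rows indexed by $P$ vanish.*

**Theorem 3.4.** *Let $C_1,\dots,C_K$ be the SCCs of $G$ in a topological order. Suppose that $C_1$ is the only root and that $\mathcal I$ meets every SCC. Generically,* (2) *holds for every admissible triple that has the same observational and interventional moments and whose drift has no edge from a later SCC to an earlier one. In particular, it holds for every admissible triple that has these moments and is compatible with $G$.*

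*Proof.* We show by induction on $K$ that, generically, every block lower triangular $X$ satisfying (C$_i$) and (M$_i$) for all $i\in\mathcal I$ is a multiple of $\Lambda$. The case $K=1$ is Theorem 3.1.

For $K>1$, put $T=C_K$ and $P=V\setminus T$. The induced graph $G[P]$ satisfies the hypotheses, with targets $\mathcal I\cap P$. Since $\Lambda_{PT}=0$, the triple $(\Lambda_{PP},b_P,D_{PP})$ is admissible, and its moments are the $P$-blocks of the full moments. Since $X_{PT}=0$, the block $X_{PP}$ solves the equations of this smaller model.

By induction, generically, $X_{PP}=c\Lambda_{PP}$ for some $c$. Then $X-c\Lambda$ is a solution whose $P$-rows vanish. The SCC $T$ is not a root, so Lemma 3.3 gives $X=c\Lambda$ generically. $\square$

**Remark 3.5.** Theorems 3.1 and 3.4 are Theorems 3.1 and 3.6 of [S] with Assumptions A.1 and A.2 of that paper deleted. We bypass those assumptions and make no claim that they are themselves generic. It is already noted in [S, Remark 3.7] that competitors need only respect the block order. Recovering that order from data ([S, Theorem 3.3]) is a separate question, which the proof does not need.

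## 4. Related Work

**Identifiability from steady state.** Varando and Hansen (2020) studied graphical models defined by the Lyapunov equation. Dettling et al. (2023) treated their identifiability as a rank question for a linear system, certified generically by one example. Recke and Hansen (2026) use this method to identify non-Gaussian models up to scale from higher cumulants. Garcez Vicente and Salehkaleybar (2026) use it for graphs with two-cycles and known diffusion, and they also restrict to subsystems with no incoming edges, as we do in Theorem 3.4. These works use observational data only.

The closest work is [S], and we know of no other proof of its main theorem. From [S] we take the model, the linear system, the use of rational witnesses and the recursion over SCCs. Two devices in the proof of Lemma 3.3 also come from there: testing rank at a point where $T$ is decoupled, and fixing the relative scale through the mean equation of the intervened node. The slow-node induction, and the homogeneous argument that replaces the conditional-moment calculations, are new here.

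**Time scales and variance ratios.** Driving a slow variable by a fast one is a standard homogenization limit (Pavliotis and Stuart, 2008). A different limit, with a fast relay node, is used in [S, Appendix C.2] to treat directed cycles against competitors supported on the same cycle. Identification through distinct variance ratios is familiar from the separation of nonstationary sources (Pham and Cardoso, 2001) and from backShift (Rothenhäusler et al., 2015).

## 5. Conclusions and Future Work

One intervention per SCC generically identifies an OU model with a unique root SCC up to scale, and no spectral hypothesis is needed. If the root is not a singleton, one intervention in it suffices. Our witnesses have widely separated time scales, so the proof says nothing about conditioning or sample size. It would also be useful to know whether the block-order restriction in Theorem 3.4 can be removed when the root is a singleton.

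## Appendix A. Proofs

Each statement below concerns a single target $i$. Additional targets only shrink $\Theta_G$, so we take $\mathcal I=\{i\}$. We abbreviate $\Lambda'=\Lambda^{(i)}$ and $\Sigma'=\Sigma^{(i)}$.

### A.1 Witnesses for Genericity

By Cramer's rule, the moments are rational functions of the parameters, defined on all of $\Theta_G$. A rational function that is nonzero at one point is generically nonzero. Applying this to a minor gives the following principle.

> **Witness principle.** Consider a homogeneous linear system whose coefficients are polynomials in the moments. If its solution space has dimension at most $k$ at one point of $\Theta_G$, then it has dimension at most $k$ generically.

A witness may set some edge weights to zero. We also need two quantities to be generically nonzero.

**Lemma A.1.**

(a) *Suppose that $i$ has a parent $p$ and that $q$ is reachable from $i$. Put $s=(\Lambda^{-1}\Sigma)_{qq}$ and $s'=(\Lambda'^{-1}\Sigma')_{qq}$. Then $s,s'>0$, and generically $s\ne s'$.*

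(b) *If $i$ is reachable from $r$, then generically $\Sigma_{ri}\neq0$.*

*Proof.* Multiplying the Lyapunov equation by $\Lambda^{-1}$ on the left and by $\Lambda^{-\top}$ on the right gives
$$2s=\sum_k D_{kk}\,(\Lambda^{-1})_{qk}^2>0,$$
and likewise for $s'$.

For the generic statements, one point suffices. Take $D=I$ and $\Lambda=nI-A$, where $A_{jk}=1$ if $k\to j$ and $A_{jk}=0$ otherwise. This point is admissible by diagonal dominance.

(a) The entry $(\Lambda^{-1})_{qk}=\sum_{m\ge0}n^{-m-1}(A^m)_{qk}$ is a positively weighted count of the walks from $k$ to $q$. The entry $(\Lambda'^{-1})_{qk}$ counts only the walks that use no edge into $i$. It is therefore nonnegative and no larger. For $k=p$ it is strictly smaller, because of a walk $p\to i\to\cdots\to q$. Hence $s'<s$.

(b) For $t>0$, the matrix $e^{-t\Lambda}=e^{-nt}e^{tA}$ is entrywise nonnegative, and its $(r,r)$ and $(i,r)$ entries are positive. The integral formula for $\Sigma$ gives $\Sigma_{ri}>0$. $\square$

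### A.2 Proof of Theorem 3.1

The case $n=1$ is trivial, so assume $(\ast)$. Since $\Lambda\ne0$ always solves (C$_i$), it suffices to find one point of $\Theta_G$ at which the solution space has dimension at most one. The input $b$ plays no role. We use induction on $n$.

**Two nodes.** Order the nodes as $(p,i)$. Take $D=2I$ and
$$\Lambda=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad\text{so that}\qquad \Sigma=\begin{pmatrix}1&1/2\\1/2&3/2\end{pmatrix},\quad \Sigma'=I.$$
For $X=\begin{pmatrix}a&u\\w&z\end{pmatrix}$, the equation in (C$_i$) reads
$$\begin{pmatrix}2a+u&w+\frac12(a+z+3u)\\ w+\frac12(a+z+3u)&w+3z\end{pmatrix}=\begin{pmatrix}2a&u\\u&2z\end{pmatrix}.$$
Thus $u=0$, $w=-z$ and $a=z$, that is, $X=z\Lambda$.

**Removing a node.** Let $n\ge3$, and choose $v\in V\setminus\{p,i\}$ at maximal distance from $i$. Shortest paths from $i$ to the other nodes of $V\setminus\{p\}$ avoid $v$, so $H=G-v$ satisfies $(\ast)$. The predecessor $q$ of $v$ on a shortest path from $i$ is reachable from $i$ in $H$.

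By induction and Lemma A.1(a), we can fix a point of $\Theta_H$ at which the solutions of (C$_i$) are the multiples of the drift and $s\neq s'$. From now on, $\Lambda,D,\Sigma,\Sigma'$ refer to this point.

**Restoring it as a slow node.** For $\varepsilon,\delta>0$, list $v$ last and set
$$\Lambda_\varepsilon=\begin{pmatrix}\Lambda&0\\-\varepsilon e_q^\top&\varepsilon^2\end{pmatrix},\qquad D_\varepsilon=\begin{pmatrix}D&0\\0&2\varepsilon^2\delta\end{pmatrix}.$$
This is compatible with $G$, and it is admissible because the drift is block triangular. Its covariance has the form $\begin{pmatrix}\Sigma&g_\varepsilon\\g_\varepsilon^\top&\sigma_\varepsilon\end{pmatrix}$. The last column of the Lyapunov equation gives
$$g_\varepsilon=\varepsilon(\Lambda+\varepsilon^2I)^{-1}\Sigma e_q,\qquad \sigma_\varepsilon=\delta+\varepsilon^{-1}e_q^\top g_\varepsilon .$$
The same formulas hold under the intervention, with $\Lambda'$ and $\Sigma'$. As $\varepsilon\to0$, the two covariances therefore converge to
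$$\begin{pmatrix}\Sigma&0\\0&\sigma\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\Sigma'&0\\0&\sigma'\end{pmatrix},\qquad\text{where }\sigma=\delta+s,\quad\sigma'=\delta+s'. \tag{3}$$

**Solving the limiting system.** Consider (C$_i$) with the pair (3) as its covariances. With $J=I-e_ie_i^\top$, write
$$X=\begin{pmatrix}Y&u\\w^\top&z\end{pmatrix},\qquad X^{(i)}=\begin{pmatrix}Y^{(i)}&Ju\\w^\top&z\end{pmatrix}.$$

- The upper left block says that $Y$ solves (C$_i$) on $H$. Hence $Y$ is a multiple of $\Lambda$.
- The lower right entry gives $z\sigma=z\sigma'$. Since $s\neq s'$, we get $z=0$.
- The off-diagonal blocks give $\sigma u+\Sigma w=0$ and $\sigma'Ju+\Sigma'w=0$. Eliminating $u$,
$$(\Sigma'-\kappa J\Sigma)\,w=0,\qquad \kappa=\frac{\delta+s'}{\delta+s}.$$

The polynomial $\kappa\mapsto\det(\Sigma'-\kappa J\Sigma)$ is nonzero at $\kappa=0$, so it has finitely many roots. Since $s\ne s'$, the ratio $\kappa$ takes infinitely many values as $\delta$ ranges over $(0,\infty)$. Fix $\delta$ so that $\kappa$ is not a root. Then $w=0$ and $u=0$.

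The limiting system thus has a one-dimensional solution space. Its coefficients depend continuously on the two covariances, and a nonzero minor stays nonzero under small perturbations. For small $\varepsilon>0$, the solution space at $(\Lambda_\varepsilon,D_\varepsilon)$ therefore has dimension at most one. This is the required witness. $\square$

### A.3 Proof of Lemma 3.3

Let $\mathcal L$ be the space of solutions of (C$_i$) whose $P$-rows vanish. It depends only on $(\Lambda,D)$.

**The covariances leave at most a line.** We claim that, generically,
$$X\in\mathcal L\ \text{ and }\ X_{ii}=0\quad\Longrightarrow\quad X=0. \tag{4}$$
As a witness, take $\Lambda_{PP}=D_{PP}=I$ and $\Lambda_{TP}=0$, and choose $(\Lambda_{TT},D_{TT})$ at which the conclusion of Theorem 3.1 holds for $G[T]$. Both covariances are then block diagonal.

For $X\in\mathcal L$, the $(T,P)$ block of (C$_i$) gives $X_{TP}\Sigma_{PP}=0$, so $X_{TP}=0$. The $(T,T)$ block gives $X_{TT}=c\Lambda_{TT}$ for some $c$. If $X_{ii}=0$, then $c=0$, because $\Lambda_{ii}>0$. This proves the claim.

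**The mean excludes that line.** Some node of $P$ reaches $i$, because an edge enters $T$ and $T$ is strongly connected. By the claim and Lemma A.1(b), we can fix $(\Lambda,D)$ at which (4) holds and the column $\Sigma_{Pi}$ is nonzero. By the witness principle, it remains to find one $b$ for which no nonzero element of $\mathcal L$ satisfies (M$_i$).

If $\mathcal L=\{0\}$, any $b$ works. Otherwise, by (4), $\mathcal L$ is spanned by a single matrix $X$, which we scale so that $X_{ii}=\Lambda_{ii}$. Then $Y=\Lambda-X$ solves (C$_i$), has $P$-rows $(\Lambda_{PP}\ \ 0)$, and has $Y_{ii}=0$. Let $y^\top$ be its $i$-th row. The $(P,i)$ block of (C$_i$) reads
$$\Lambda_{PP}\Sigma_{Pi}+(\Sigma y)_P=0 .$$
Since $\Lambda_{PP}$ is invertible and $\Sigma_{Pi}\ne0$, we have $y\neq0$.

Choose $b=\Lambda y$, so that $\mu=y$. Then
$$(Y\mu)_i=\|y\|^2\neq0=Y_{ii}\,\mu^{(i)}_i=(Y^{(i)}\mu^{(i)})_i .$$
Hence $Y$ violates (M$_i$). Since $\Lambda$ satisfies (M$_i$), the matrix $X=\Lambda-Y$ violates it, and so does every nonzero element of $\mathcal L$. $\square$
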